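\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}\ }
\newcommand{\pf}{\par\noindent{\bf Proof:}\ }
\newcommand{\done}{\hfill$\square$\par\smallskip}

\begin{document}

\title{One more dictionary entry can stop LZ78(LRU) from compressing, and the anomaly ends only at exponential size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
LZ78 with $D$ dictionary entries and least-recently-used (LRU) deletion is known to approach the finite-state compressibility of every sequence as $D$ grows. This note asks whether a larger dictionary can do harm. The sequences are binary, entries have at most $(\log D)^2$ letters, and a phrase counts as a use of all its prefixes. All results are asymptotic in $D$.

It is shown that for any set of sizes between $D$ and $D(\log D)^{1/3}$, there is one sequence that is compressed at the best possible ratio, $(1+o(1))/\log D$, by the sizes in the set, and at ratio $1-o(1)$ by all the other sizes in that range.

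The worst case is then determined for every pair of sizes $D<E$. Up to $E=2^{D}$, some sequence has ratio $o(1)$ with $D$ entries and $1-o(1)$ with $E$ entries. When $\log E/D$ stays above a constant greater than one, the larger dictionary loses at most a factor $\log E/(\log E-D)$, up to an additive $o(1)$, and this factor is attained.
\end{abstract}

\section{Introduction and Summary of Results:}

Let ${\bf x}=x_1x_2\ldots$ be an infinite binary sequence. Logarithms are to base 2. The \emph{parent} of a word is that word without its last letter. Put $L_D=\lfloor(\log D)^2\rfloor$.

The parser $P_D$ keeps an ordered list of at most $D$ words, initially empty. Its next \emph{phrase} is the shortest nonempty prefix of the unread input that is not in the list. A phrase of length $L_D+1$ is \emph{capped} and leaves the list unchanged. Any other phrase \emph{touches} all its nonempty prefixes: they are placed at the front of the list, shortest first. If the list then has $D+1$ entries, the last one is deleted. With $c_D(N)$ the number of phrases completed in $x_1^N$, the compression ratio is
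\[
\rho_D({\bf x})=\limsup_{N\to\infty}\frac{c_D(N)(\log D+2)}{N}.
\]
Because of the cap, $\rho_D({\bf x})\ge 1/\log D$ for all ${\bf x}$.

This is the constrained version of LZ78 \cite{ZL} studied by Ziv \cite{Z}, with his cap and his cost per phrase. He does not spell out which entries count as used. The convention above is the usual one, which keeps the dictionary closed under prefixes \cite{St}. Nothing is claimed here for other conventions, such as deletion in order of creation.

Ziv showed that the ratio tends to the finite-state compressibility of ${\bf x}$ as $D\to\infty$. Is the approach monotone, at least approximately?

In paging, more memory can cause more faults under first-in first-out deletion. This is Belady's anomaly \cite{BNS}, and the loss can be unbounded \cite{FI}. LRU is immune, since a smaller memory always holds a subset of what a larger one holds \cite{M}. In LZ78(LRU), however, the dictionary also determines the requests.

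Theorem 1 shows that the anomaly returns in its strongest form. On the range $D\le E\le D(\log D)^{1/3}$, the function $E\mapsto\rho_E({\bf x})$ can follow any pattern of values near 0 and near 1. Theorem 2 gives the worst case for every $E>D$:
\[
\rho_D({\bf x})\ge\theta\rho_E({\bf x})-o(1),\quad
\theta=\max\Bigl\{0,1-\frac{D}{\log E}\Bigr\},
\]
and the constant $\theta$ is best possible. The factor $1/\theta$ has the form of the Sleator--Tarjan paging ratio $k/(k-h+1)$ \cite{ST}, but the larger dictionary enters only through its logarithm. The sequences constructed depend on $D$, so there is no conflict with \cite{Z}.

Since $P_D$ has $2^{O(D\log D)}$ states, the argument of \cite{Z} gives approximate monotonicity when $\log E\gg D\log D$. We know of no earlier result for smaller $E$. The closest work is the one-bit catastrophe of Lagarde and Perifel \cite{LP}: for unconstrained LZ78, adding a bit in front of a sequence can raise its ratio from 0 to at least $1/6075$. Counting phrases by their offsets in a repeated word, and inserting text to control those offsets, are ideas from \cite{LP}. That LZ78 parsing can simulate computation is known from De Agostino \cite{DA} and, with LRU deletion, from De Agostino and Silvestri \cite{DS}.

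Throughout, $D$ is large, $E\ge D$, $n=\log D$ and $\lambda=\log E$. Asymptotic notation refers to $D\to\infty$ and is uniform in $E$ and ${\bf x}$. Order all the words ever touched by a parser as in its list, but without deletions. The position of a word in this order is its \emph{rank}. Part (b) below is a form of the main observation of \cite{Z}.

\begin{lemma}
(a) The list of $P_E$ consists of the words of rank at most $E$. A word is absent after $E$ uncapped phrases that do not touch it.

(b) Two equal uncapped phrases of $P_E$ start more than $E$ letters apart.

(c) $\rho_E({\bf x})\le1+o(1)$.
\end{lemma}

\pf The first claim follows by induction on the phrases. Each uncapped phrase brings a word from outside the list ahead of all the entries it does not touch, which gives the second.

A phrase can recur only after $E$ other words have been placed ahead of it, and a phrase touches at most one word per letter. This gives (b).

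By (b), at most $2^{k+1}(N/E+1)$ phrases in $x_1^N$ have length at most $k=\lfloor\lambda-2\log\lambda\rfloor$. There are at most $N/k$ others, and (c) follows. \done

The next lemma limits what a parser gains from repetitions of a word. Let $f=O(\log n)$, $h\ge n$ and $n\le b\le2n^{3/2}$ be positive integers. Let $u$ have at most $n^2$ letters, and mark $b$ disjoint occurrences of prefixes of $u$ in the text, called \emph{copies}. A phrase is \emph{inner at offset $i$} if it starts just after the first $i\ge0$ letters of a copy and at least $h$ letters of that copy remain. Let $\nu_i$ be the number of such phrases, and let $\nu=\sum_i\nu_i$.

\begin{lemma}
Suppose that
\begin{itemize}
\item[(i)] the inner phrases are distinct and have length at least $h-2f$;
\item[(ii)] those at offset $i$ have length at most $h+f+\nu_i$;
\item[(iii)] for each $i$, at most $e$ copies have their first inner phrase at offset $i$.
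\end{itemize}
Then the inner phrases have total length at most
\[
\nu\bigl(h+O(\sqrt b)\bigr)+2eb .
\]
\end{lemma}

\pf Write $\nu_j=e_j+a_j$, where $e_j$ counts the inner phrases at offset $j$ that are first in their copy. Each of the other $a_j$ follows an inner phrase $u_{i+1}^{\,j}$. By (i) these have different offsets $i$. By (i) and (ii), $t=j-i-h-f$ satisfies $-3f\le t\le\nu_i$. Hence
\[
a_j\le3f+1+\sqrt b+\sum_{t>\sqrt b}\frac{\nu_{j-h-f-t}}{t}.
\]
Inner phrases are longer than $n/2$, so the $\nu_i$ sum to at most $b$ over any interval of length $n/2$. The last sum is therefore at most $\sqrt b+O((b/n)\log n)$, and $a_j=O(\sqrt b)$. The total length is at most $\nu(h+f)+\sum\nu_i^2$, and
\[
\sum\nu_i^2\le2\sum e_i^2+2\sum a_i^2\le2eb+O(\nu\sqrt b).
\]
\done

\begin{theorem}
Let $I$ be the set of integers in $[D,D(\log D)^{1/3}]$. For every $S\subseteq I$ there is an eventually periodic binary sequence ${\bf x}$ such that, uniformly in $S$,
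\begin{align*}
\rho_E({\bf x})&=(1+o(1))/\log E &&(E\in S),\\
\rho_E({\bf x})&\ge1-O((\log D)^{-1/4}) &&(E\in I\setminus S).
\end{align*}
\end{theorem}

\pf We build a periodic sequence ${\bf y}$ from a fixed set of long words. A parser that knows the words makes few phrases and keeps them. A parser that does not know them makes so many phrases that it forgets each word before the word returns. A finite preamble teaches the words to exactly the sizes in $S$.

\step{The periodic part:}
Put
\begin{gather*}
b=\lceil n^{3/2}\rceil,\quad d=\lceil4\log n\rceil,\quad \ell=L_D-b-d,\\
K=\lfloor D/(20n^2)\rfloor,\quad f=\lceil20\log n\rceil,\quad h=\lceil n\rceil+f .
\end{gather*}
Let $Z$ be the set of nonempty prefixes of the words $s1^b$, $s\in\{0,1\}^d$, so that $n^5\le|Z|\le n^6$. List $Z$ in depth-first preorder, with 1 before 0, and repeat the list cyclically as $z_1,z_2,\ldots$. The parent of $z_{j+1}$ is a prefix of $z_j$, and $z_j=1^j$ for $j\le b$.

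Let $u_1,\ldots,u_K$ have length $\ell$ and begin with 10. The sequence ${\bf y}$ consists of rounds $r=0,1,\ldots$, and round $r$ consists of the \emph{bursts}
\[
u_az_{rb+1}\;u_az_{rb+2}\cdots u_az_{rb+b},\qquad a=1,\ldots,K .
\]

A \emph{window} of $u_a$ is a factor of $u_a$ of length $h$. Every factor of ${\bf y}$ of that length lies in a \emph{template} $u_{a'}zu_{a''}$, where $z\in Z$ and $a''$ is $a'$ or $a'+1$ modulo $K$. The preamble will use a fixed family of \emph{auxiliary} words, which has at most $D$ different factors of length $h$. Call $a$ \emph{regular} if each window of $u_a$ occurs in no auxiliary word, and occurs in the templates only at its own offset in a displayed $u_a$.

Choose the free letters of the words independently and uniformly. A given forbidden occurrence equates at least $h-2$ random letters of the window with constants or with other random letters. These equations contain no cycle, because within the window they pair letters by a single nonzero shift. So the occurrence has probability at most $2^{2-h}$.

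There are at most $n^2$ windows of $u_a$ and $O(Dn^6)$ places to test. Hence $a$ is irregular with probability $O(n^{-12})$. Fix distinct words for which at most $K/n$ indices are irregular.

\step{A parser that knows the words:}
Let $E\in I$. Suppose that $P_E$ starts ${\bf y}$ at a phrase boundary and that
\begin{itemize}
\item[(A)] every $u_a$ has rank at most $0.9D$, and no proper extension of any $u_a$ has been touched.
\end{itemize}
We show by induction that its phrases are the words $u_az_j$.

A burst parsed in this way touches at most $L_D+b$ words, so $K$ bursts touch at most $D/10$. The parent of $u_az_j$ is $u_a$ for $j=1$, and is a prefix of $u_az_{j-1}$ otherwise. It is therefore in the list.

If $u_az_j$ itself was touched before, this was in the previous cycle through $Z$. A subtree holds at most half of $Z$, so at least $K(|Z|/2-2b)>E$ distinct words have been touched since. Thus $u_az_j$ is absent, and it is the next phrase. All phrases have length $(1+o(1))n^2$, so the ratio is $(1+o(1))/\lambda$.

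\step{A parser that does not:}
Suppose instead that $P_E$ starts ${\bf y}$ at a phrase boundary and that
\begin{itemize}
\item[(B)] every entry is auxiliary or is a prefix of some $0u_a$.
\end{itemize}
Call a burst of a regular $a$ \emph{unprepared} if no entry present at its start both contains a window of $u_a$ and is a prefix of a phrase overlapping the burst.

In round 0, an entry present at the start of the burst and containing such a window must be a prefix of $0u_a$. By regularity it can occur in ${\bf y}$ only where a copy of $u_a$ follows a 0. This never happens in round 0. So all regular bursts of that round are unprepared.

Consider an unprepared burst in which no phrase shorter than $h-2f$ starts. If a phrase overlaps the burst, each of its prefixes that contains a window of $u_a$ must itself be a phrase overlapping the burst. This has two consequences.

First, the prefixes of length at least $h$ of an inner phrase at offset $i$ are all inner phrases at offset $i$. This gives (ii) of Lemma 2. The inner phrases are thus uncapped, and Lemma 1(b) gives (i).

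Second, suppose a phrase starts before a copy and covers $j\ge h$ letters of it. Its prefixes ending at letters $h,\ldots,j$ of the copy are all phrases that straddle the start of a copy. At most $b$ phrases do so, and hence $j<h+b$. The inner phrases therefore cover at least $\ell-2h-b$ letters of each copy.

Lemma 2 with $e=b$ now gives
\[
b(\ell-2h-b)\le\nu\bigl(h+O(\sqrt b)\bigr)+2b^2,
\]
so that
\begin{equation}\label{burst}
\nu\ge\bigl(1-O(n^{-1/4})\bigr)bn .
\end{equation}

A round has at most $Kbn^2\le bD$ letters. By Lemma 1(b), at most $2^{h-2f}(b+1)\le K/n$ phrases shorter than $h-2f$ start in it. Suppose all regular bursts so far were unprepared. Then \eqref{burst} holds for all but $O(K/n)$ of the bursts between two consecutive bursts of a regular $a$. These complete at least $Kbn/2\ge D\sqrt n/50>E$ uncapped phrases, none of which contains a window of $u_a$. By Lemma 1(a), the next burst of $a$ is unprepared.

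By induction, every round has at least $(1-O(n^{-1/4}))Kbn$ phrases. The ratio is at least $1-O(n^{-1/4})$.

\step{The preamble:}
It remains to bring all the parsers $P_E$, $E\in I$, to a common phrase boundary, with (A) for $E\in S$ and (B) for $E\notin S$.

Let $\langle j\rangle$ be the $\lceil2n\rceil$-digit binary expansion of $j$ with each digit written twice. Put $q_i=11\langle i\rangle$, and call $\gamma_{i,j}=q_i1\langle j\rangle$ a \emph{cell}. The auxiliary words are the prefixes of the words $w\sigma^k$ and $0w\sigma^k$, where $w$ is a cell or some $q_i$, $\sigma$ is a letter and $k\ge0$. They have $O(n2^{h/2})\le D$ factors of length $h$, as required.

To \emph{open} a cell $\gamma$, send its prefixes that have never been touched, shortest first, and then do the same for $0\gamma$. Cells will be opened in lexicographic order, $O(n^2)$ letters apart. A prefix of $\gamma$ that was touched before is then a prefix of the previous cell, so it is in every list. The same holds for $0\gamma$. Hence each word sent is one phrase for every parser.

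Let $\beta:I\to\{0,1\}$. A word $t$ \emph{holds} $\beta$ if
\begin{itemize}
\item every parser touched the parent of $t$ recently;
\item the parsers with $\beta(E)=1$ touched $t$ recently, and the others never did;
\item no parser has touched $t0$.
\end{itemize}
Here ``recently'' means within $O(n^2)$ letters, so these words are still listed. After $\gamma_{0,0}$ is opened, $\gamma_{0,0}0$ holds $\beta\equiv0$.

Suppose that $t$ holds $\beta$ and that neither $w$ nor $0w$ has been touched. Suppose also that the parent of $w$ is listed where $\beta=1$, and the parent of $0w$ where $\beta=0$. A \emph{transfer to $w$} sends $t0w$, which is parsed as
\[
t0\mid w\quad(\beta=1),\qquad t\mid0w\quad(\beta=0).
\]
Afterwards $t0$ holds $\beta$. If $w=\gamma0$ for a newly opened cell $\gamma$, then $w$ holds $\beta$ too. A \emph{move to $\gamma$} opens $\gamma$, makes this transfer and takes $\gamma0$ as the new $t$.

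Stage $i\ge1$ compares the size with a threshold $\tau_i\in I$:
\begin{enumerate}
\item Move to $\gamma_{i,0}$ and send the phrase $0q_i0$, called the \emph{probe}.
\item Move in turn to $\gamma_{i,1},\ldots,\gamma_{i,j}$.
\item Open $\gamma=\gamma_{i,j+1}$. Send the phrases $\gamma1,\ldots,\gamma1^k$ and then $q_i0$.
\item Send $t\,0\,q_i00\,\gamma0$.
\end{enumerate}

All parsers with $\beta=0$ make the same phrases from the probe through the phrase $t$ of step 4. At that moment the probe has the same rank $R(j,k)$ in all of them. We have $R(0,0)=O(n)$ and $R(j,0)\ge j$. Raising $j$ by one changes $R(j,0)$ by $O(n)$, and $R(j,k)=R(j,0)+k$. So we can choose $j\le\tau_i$ and $k=O(n)$ with $R(j,k)=\tau_i$.

The parent of the probe is a prefix of $0\gamma$, so it is in every list. The word in step 4 is therefore parsed as
\[
\begin{array}{ll}
t0\mid q_i00\mid\gamma0 &\text{if }\beta=1,\\
t\mid0q_i00\mid\gamma0 &\text{if }\beta=0,\ E\ge\tau_i,\\
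t\mid0q_i0\mid0\gamma0 &\text{if }\beta=0,\ E<\tau_i .
\end{array}
\]
Now $0\gamma0$ holds the function equal to $1-\beta$ below $\tau_i$ and to 0 from $\tau_i$ on, while $\gamma0$ holds its complement. Continue with $t=0\gamma0$.

Let $\tau_1=D$, and let $\tau_2<\tau_3<\cdots$ be the sizes at which membership in $S$ changes. After the last stage, the function held by $0\gamma0$ changes value exactly at $\tau_2,\tau_3,\ldots$. So one of $0\gamma0$ and $\gamma0$ holds the indicator of $S$. Take that word as $t$.

Finally, list the distinct prefixes of the $u_a$ of length at least 2 as $w_1,\ldots,w_J$, shortest first. Here $J\le D/20$. For each $j$, transfer to $w_j$ and then, using the holder $t0$, move to $\gamma_{i,j}$, where $i$ is the first unused stage number. The words $w_j$ and $0w_j$ begin with 10 and 010, so they are not auxiliary and have not been touched before.

The $J$ consecutive cells have at most $4J+O(n)$ distinct prefixes. The same bound holds with a 0 in front, and the transfers add four phrases for each $j$. So each parser touches at most $12J+O(n)<0.9D$ words in this last part, and none of them is deleted. Thus all the transfers are valid. The parsers in $S$ end with (A), and the others with (B). Let ${\bf x}$ be this preamble followed by ${\bf y}$. \done

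Taking $S=\{D\}$ shows that a single additional entry can raise the ratio from its least possible value to $1-o(1)$.

Now let $E>D$ be arbitrary. Recording the order of a list can take about $D\log D$ bits, but spelling out its entries takes only $D$ letters. The next lemma shows that only the second quantity matters.

\begin{lemma}
For every ${\bf x}$, $\rho_D({\bf x})\ge\theta\rho_E({\bf x})-o(1)$.
\end{lemma}

\pf Assume $\lambda>D$. Let $M(m)$ be the number of words that lie within $m\ge1$ consecutive phrases of $P_D$. We claim that
\[
\log M(m)\le D+mn',\qquad n'=n+O(\log n).
\]

If $m\ge Dn^2$, describe the initial list with $D(n+2)$ bits, giving the parent and last letter of each entry. Then describe each phrase with $n+2$ bits.

If $m<Dn^2$, describe each phrase by its length, its longest common prefix with an earlier one of the $m$ phrases, and its remaining letters. The first two items cost $\log m+O(\log n)$ bits. A remaining letter that does not end the phrase ends a listed word that none of the earlier phrases created. That word was in the initial list, and it is charged only once. So there are at most $D+m$ remaining letters in all.

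In both cases, the two ends of the word cost $O(\log(mn))$ more bits. This proves the claim.

Take $n'\ge n+2$ and $m=\lfloor(\lambda-D-3\log\lambda)/n'\rfloor$. If $m<1$, then $\theta=o(1)$ and Lemma 1(c) suffices. Otherwise $M(m)\le E/\lambda^3$.

By Lemma 1(b), at most $N/\lambda^3+E$ uncapped phrases of $P_E$ in $x_1^N$ lie within $m$ phrases of $P_D$. At most $N/L_E$ are capped. Each of the others contains the last letters of at least $m$ phrases of $P_D$. Hence
\[
c_D(N)\ge m\bigl(c_E(N)-O(N/\lambda^2)-E\bigr).
\]
Since $m(n+2)=(\theta-o(1))(\lambda+2)$, the result follows from Lemma 1(c). \done

Two further constructions show that this bound is attained beyond the range of Theorem 1.

\begin{lemma}
Fix an integer $C$. If $Dn^{1/3}<E\le D^C$, there is an ${\bf x}$ with $\rho_D({\bf x})=o(1)$ and $\rho_E({\bf x})\ge1-o(1)$.
\end{lemma}

\pf The parser $P_D$ will learn long \emph{passenger} words from copies of growing length. By Lemma 2, $P_E$ gains little if it enters the copies at many different offsets. We vary the offset with a stream of short \emph{carrier} words, on which the phrase boundaries of the two parsers drift apart. Constants may depend on $C$.

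\step{Parameters:}
Let $f=\lceil A\log n\rceil$, with $A\ge20$ large in terms of $C$. Put $h=\lceil\lambda\rceil+f$, $b=\lceil n^{1.1}\rceil$ and $\delta_0=\lceil(\log n)^2\rceil$. Write $\|\cdot\|$ for the distance to the nearest multiple of $\lambda$, and let
\[
T=(\delta-1)n+(\delta-1)^2/2 .
\]
For at least one $\delta\in\{\delta_0+1,2\delta_0+1\}$,
\begin{equation}\label{res}
\|kT\|>k\delta_0^2/4\qquad(1\le k\le\delta).
\end{equation}
Indeed, the two values of $T$ satisfy $T_2-2T_1=\delta_0^2$. Failures at $k_1$ and $k_2$ would give $\|k_1k_2\delta_0^2\|\le\frac34k_1k_2\delta_0^2$, which is impossible since $k_1k_2\delta_0^2<\lambda/2$. Fix such a $\delta$.

\step{The sequence:}
A \emph{zero run} appends zeros until both parsers have produced a capped all-zero phrase. It continues until $P_D$ is at a boundary while $P_E$ has read between $L_E/5$ and $4L_E/5$ letters of its current phrase. At successive boundaries of $P_D$, that number advances by $L_D+1$ modulo $L_E+1$. Since $L_D<L_E$, it runs through a coset with spacing at most $(L_E+1)/2$. So the run ends after $O(n^4)$ letters and $O(n^2)$ phrases of $P_D$.

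The sequence is a concatenation of epochs. An epoch begins with a zero run, and the entries present after this run are called \emph{old}. Next choose $\lceil n^5\rceil$ words of length $2b$ such that:
\begin{itemize}
\item[(G1)] their factors of length $f$ at different places are different, and none is $0^f$;
\item[(G2)] none has its prefix of length $\lceil n\rceil+f$ among the old entries of $P_D$;
\item[(G3)] no old entry of $P_E$ contains a word of length $h$ made of at most $2C+2$ factors of different chosen words.
\end{itemize}
For uniformly random words, a union bound gives failure probability $n^{O(C)}2^{-f}<1$, so such a choice exists. Take $Q=\lceil n^3\rceil$ of the words as passengers, and call the rest $v_1,v_2,\ldots$. To \emph{send} a word is to append its shortest prefix that is not in the list of $P_D$. This prefix is a copy of the word, and is one phrase of $P_D$.

In the \emph{warm-up}, send each $v_i$ with $i<\delta$ exactly $\delta-i$ times, following every copy by a zero run. In the \emph{main part}, round $r=0,1,\ldots$ sends $v_{r+1},\ldots,v_{r+\delta}$. Thus a carrier word is sent at most $\delta$ times in all.

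Each passenger $u$ in turn is sent $b$ times, between carrier copies, by the following rule. Wait $3\delta$ rounds, and let $v$ be the next carrier word to be sent for the first time. The points just before its $\delta$ copies are the \emph{candidates}. At a candidate, let $p$ be the number of letters that $P_E$ has read of its current phrase. Accept the candidate if $p\ge2f$ and at most $b/(\delta-1)$ earlier copies of $u$ have their first inner phrase of $P_E$ at an offset in
\begin{equation}\label{zone}
[\,h-p-2f,\ h-p+2f\,].
\end{equation}
Send $u$ at the first accepted candidate, or at the last candidate if none is accepted. The epoch ends $3\delta$ rounds after the last passenger copy.

By (G1) and (G2), the $t$-th copy of a word has length at most $n+f+t$. So sending is always possible, and an epoch has at most $n^6$ letters. In particular, no word touched in an epoch is deleted later in that epoch.

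\step{Clean epochs:}
Call a phrase of $P_D$ \emph{poor} if it is shorter than $n-f$. Call an uncapped phrase of $P_E$ poor if it has fewer than $h-2f$ letters after its leading zeros. By Lemma 1(b), poor phrases have upper density $O(n^22^{-f})$ per letter. Epochs in which a poor phrase starts thus cover a fraction $O(n^{-12})$ of ${\bf x}$, which affects neither ratio beyond $o(1)$.

Consider any other epoch. The $t$-th copy of a word has length $n+t+O(f)$, and at least $n-f$. Two copies of a carrier word that are $k$ rounds apart, with no passenger between them, therefore start at distance
\begin{equation}\label{dist}
kT+O(k\delta f).
\end{equation}
Any $h$ consecutive letters of the main part meet at most $2C+2$ copies, all of different words, so (G3) applies to them. By (G1), any $2f$ consecutive letters of a chosen word occur in the epoch only in alignment with a copy of that word, because $f$ of them must fall in one copy or one zero run.

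From here on, phrases are those of $P_E$. We need three facts.

\smallskip
(F1) \emph{No phrase contains more than $h+\delta$ consecutive carrier letters of the main part.} From the $h$-th such letter on, its prefixes are not old, so each is a phrase of this epoch. They all contain the same $2f$ letters of a carrier word, and those occur at most $\delta$ times.

\smallskip
The \emph{head} of a phrase is the $h$ letters of text beginning at its start. Ignore phrases whose heads run past the end of the epoch.

(F2) \emph{A phrase starting in the main part has length at most $h+\mu$, where $\mu$ counts the earlier phrases starting in the main part with the same head.} Its proper prefixes of length at least $h$ are not old, so they are earlier phrases of the epoch. We check that they start in the main part.

The phrase in progress at the end of a zero run is not poor, so it covers at least $h-2f\ge n-f$ further letters. Hence a phrase starting before the main part starts either in the last $O(\delta)$ letters of a copy, or at least $L_E/5$ letters before the end of a zero run. Its head contains $\lfloor n/2\rfloor$ consecutive zeros. By (G1), no head in the main part does.

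\smallskip
(F3) \emph{If a phrase starts in the main part and its head contains $2f$ letters of a carrier copy, its length lies in $[h-2f,h+3]$.} In particular, phrases inside the carrier have length $\lambda+O(f)$.

The lower bound holds because the phrase is not poor. For the upper bound, use induction on time. Let $v$ be the carrier word. All phrases with this head start at the same position relative to copies of $v$. At most one passenger copy lies within one round of the rounds that send $v$, and at most two copies of $v$ are within $2h$ letters of it.

Suppose two other copies of $v$, $k$ rounds apart with no passenger between them, both have such a start, no later than the present one. The distance \eqref{dist} is then a sum of $O(k\delta)$ earlier phrase lengths, each $\lambda+O(f)$. Thus $\|kT\|=O(k\delta f)=o(k\delta_0^2)$, contrary to \eqref{res}. So there is at most one further start on each side of the passenger. Hence $\mu\le3$, and (F2) completes the induction.

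\step{The count:}
Some candidate is always accepted. Otherwise all $\delta$ are examined, and by (F1) the phrases completed between them lie inside the carrier. By \eqref{dist}, (F3) and \eqref{res}, the values of $p$ at any two candidates differ by at least $\delta_0^2/5>4f$. So at most one has $p<2f$, and the intervals \eqref{zone} are disjoint. One of the remaining candidates then meets the second condition, a contradiction.

By (F3), the first inner phrase of a passenger copy, if there is one, has its offset in \eqref{zone}. So (iii) of Lemma 2 holds with $e=b/(\delta-1)+1$, and the inner phrases cover all but $O(n)$ letters of each copy.

A phrase with the same head as an inner phrase at offset $i$ starts at offset $i$ of a copy of $u$. If it is not inner, (G1) forces that copy to have length between $i+h-f$ and $i+h-1$. At most $f$ copies do, since their lengths increase. So (F2) gives (ii). The inner phrases are uncapped and not poor, and Lemma 1(b) gives (i).

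The copies of $u$ have total length $\Lambda\ge b^2/2$. Lemma 2 yields
\[
\Lambda-O(bn)\le\nu(1+o(1))\lambda+O(b^2/\delta),
\]
so $\nu\ge(1-o(1))\Lambda/\lambda$. Everything other than passengers takes $O(\delta^2n^4+Qb\delta^2n)=o(Qb^2)$ letters. Hence $\rho_E({\bf x})\ge1-o(1)$. The parser $P_D$ makes $O(Qb\delta^2)=o(Qb^2/n)$ phrases in the epoch, so $\rho_D({\bf x})=o(1)$. \done

\begin{lemma}
Fix an integer $g\ge4$ and put $\epsilon=1/g$. If $D$ is large in terms of $g$ and $\lambda\ge3g^4n$, there is an ${\bf x}$ with
\[
\rho_D({\bf x})\le\theta+O(\epsilon),\qquad\rho_E({\bf x})\ge1-O(\epsilon),
\]
where the implied constants are absolute.
\end{lemma}

\pf The code is lossless, so a uniformly random sequence has $\rho_E\ge1$ almost surely. If $\lambda\ge gD$, then $\theta\ge1-\epsilon$, and such a sequence suffices by Lemma 1(c).

Assume $\lambda<gD$. Put $K=g\lceil(\theta+3\epsilon)\lambda/(gn)\rceil$, $k=\lceil\log K\rceil$ and
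\[
p=\begin{cases}
\lfloor(1+2\epsilon)\lambda/K\rfloor,&\lambda\le D/2,\\
\lfloor(1-\epsilon)(1-\theta)\lambda/K\rfloor,&\lambda>D/2 .
\end{cases}
\]
Note that $(1-\theta)\lambda=\min\{\lambda,D\}$, and that $\log K=(1-o(1))n$ in the second case. In both cases $k\le n$, $p\le gn/2$, $K=o(D)$ and
\begin{gather}
Kn\le(\theta+4\epsilon)\lambda,\quad K(p+n)\le(1+6\epsilon)\lambda,\label{p1}\\
\epsilon\lambda/2\le Kp\le(1-\epsilon)D,\label{p2}\\
K(p+\log K)\ge(1+2\epsilon-o(1))\lambda .\label{p3}
\end{gather}

\step{The sequence:}
Again ${\bf x}$ is a concatenation of epochs. In each, let $u_a$, $0\le a<K$, be the $k$-digit expansion of $a$ followed by $p$ new random letters. Split the indices into $g$ equal groups.

An epoch has $b=g(k+p)\le g^2n$ rounds. A round passes through the groups in a fixed order, and visits the indices of each group in a new uniformly random order. A visit to $a$ appends a shortest nonempty word that is a prefix or an extension of $u_a$ and is not in the list of $P_D$. This is one phrase of $P_D$.

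If $D_a$ entries begin with $u_a$ at the start of a round, the visit goes at most $\log(D_a+1)\le n+1$ letters past $u_a$. By concavity, these tails total at most $K\log(D/K+1)=o(D)$ letters per round. So a round has at most $K(p+n+2)$ letters.

By \eqref{p2}, two consecutive rounds touch at most $4K+Kp+o(D)<D$ words. Whatever one visit to $a$ touches is thus present at the next. After the first $k+p$ rounds, every visit sends all of $u_a$ and a tail. Call these later rounds \emph{late}.

\step{The choice of words and orders:}
Any $g$ consecutive group passes visit each index once. They define a sequence of $K$ words that is uniform on a set of size
\[
2^{Kp}((K/g)!)^g\ge2^{K(p+\log K-\log(3g))}.
\]
An entry of $P_E$ contains at most $\lambda^2(n+2)^K$ sequences of $K$ words of length $k+p$ separated by gaps of at most $n+1$ letters. There are at most $bg$ choices of the $g$ passes and at most $E$ entries at the start of the epoch.

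By \eqref{p3}, and since $K\log n=o(\lambda)$, the probability that an initial entry contains one of these sequences is at most $2^{-(2\epsilon-o(1))\lambda}$. Fix words and orders for which this does not happen.

\step{The count:}
We claim that $P_E$ completes at least $(1-3\epsilon)b$ phrases in the epoch. We may assume that it completes fewer than $b$. Each phrase creates at most one entry. So every phrase, and the unfinished part at the end, consists of an initial entry (or the empty word) followed by at most $b$ letters.

By \eqref{p2}, a late group pass has at least $Kp/g\ge\lambda/(2g^2)>b$ letters. If a phrase or the unfinished part contained $g+1$ late passes, its initial entry would contain the first $g$, which we excluded. So every $g+1$ consecutive late passes contain the end of a phrase. There are $b(g-1)$ late passes, and the claim follows.

An epoch has at most $bK(p+n+2)$ letters, so \eqref{p1} gives $\rho_E({\bf x})\ge1-O(\epsilon)$. The parser $P_D$ makes $bK$ phrases per epoch. By \eqref{p1} and Lemma 1(c),
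\[
\rho_D({\bf x})\le\frac{K(n+2)}{(1-3\epsilon)\lambda}\,\rho_E({\bf x})\le\theta+O(\epsilon).
\]
\done

The three constructions cover all sizes $E>D$.

\begin{theorem}
For every $\eta>0$ there is a $D_0$ such that the following holds for all $E>D\ge D_0$, with $\theta=\max\{0,1-D/\log E\}$.
\begin{itemize}
\item[(a)] Every binary sequence satisfies $\rho_D({\bf x})\ge\theta\rho_E({\bf x})-\eta$.
\item[(b)] Some binary sequence, depending on $D$ and $E$, satisfies $\rho_D({\bf x})\le\theta+\eta$ and $\rho_E({\bf x})\ge1-\eta$.
\end{itemize}
\end{theorem}

\pf Part (a) is Lemma 3. For (b), take $g$ large in terms of $\eta$ and put $C=3g^4$. Use Theorem 1 with $S=\{D\}$ if $E\le Dn^{1/3}$, Lemma 4 if $Dn^{1/3}<E\le D^C$, and Lemma 5 if $E>D^C$. \done

\end{document}
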